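# Maximum Likelihood Thresholds for Reduced-Rank Matrix Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix time series are often short relative to their dimensions. The reduced-rank matrix autoregressive model of Xiao et al. (2026) is intended for large matrices, and its recommended estimator maximizes a Gaussian likelihood with a separable error covariance. The existing theory is asymptotic and does not say how long a series must be for this likelihood to be bounded. We determine that length exactly, for all dimensions and all ranks. For $d\times d$ observations and coefficient ranks with maximum $k\le d/2$, it is $k+3$, regardless of $d$. In general it is given by the largest of three explicit numbers, none of which can be omitted. We also give conditions under which the supremum is attained. In contrast to the matrix normal model, almost sure boundedness does not imply almost sure attainment.

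**Keywords:** Matrix time series; Maximum likelihood threshold; Reduced-rank regression; Separable covariance

## 1 Introduction

Economic indicators for many countries, returns of doubly sorted portfolios and flows in a network all form a matrix at each time point. The matrices are often large while the record is short. Bilinear models save parameters by treating rows and columns separately. They were developed for regression by Hoff (2015) and Ding and Cook (2018), and for time series by Chen et al. (2021). Xiao et al. (2026) constrain the ranks of the two coefficient matrices, which gives the reduced-rank matrix autoregressive (RRMAR) model. They recommend the maximum likelihood estimator under a separable covariance, called RR.CC, and prove its asymptotic normality.

For a series of finite length there is a prior question: does the likelihood have a finite supremum? Ding and Cook (2018) obtain a sample size requirement for bilinear regression from the invertibility of the matrices in their algorithm. As Drton et al. (2021) point out, however, an alternating algorithm can be well defined while the likelihood is unbounded.

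The question is settled for independent $d_1\times d_2$ matrix normal observations without regressors. Soloveychik and Trushin (2016) showed that more than $d_1/d_2+d_2/d_1$ observations suffice. Drton et al. (2021) found the exact thresholds when the dimensions differ by at most a factor of two, and Améndola et al. (2021) connected the problem to invariant theory. Derksen and Makam (2021) solved it in all dimensions and proved that almost sure boundedness implies almost sure existence of the estimator.

In this paper we find the boundedness threshold of the RRMAR model for every choice of dimensions and ranks. A count of parameters does not predict it. A $d\times d$ model has fewer parameters than there are entries in four observations, yet with ranks $k\le d/2$ it needs exactly $k+3$ observations.

Two features separate this problem from the matrix normal one. First, the coefficients can diverge while the fitted values converge, as in low-rank tensor approximation (de Silva and Lim, 2008). Second, each observation is both a response and a regressor, so the equations satisfied by such a limit can be linearly dependent, and a direct dimension count fails. Our main technical step shows that these limits almost surely produce no additional degeneracy.

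Section 2 reduces boundedness to the existence of certain exact fits. Section 3 gives the threshold, Section 4 treats attainment, and Section 5 contains examples. The proofs are in the Appendix.

### 1.1 Notations

A prime denotes the transpose, without conjugation, and $\langle M,N\rangle=\mathrm{tr}(M'N)$. We write $\mathrm{col}(M)$ for the column space. Transposing the data if necessary, we assume $2\le d_1\le d_2$, and put
$$\alpha=d_2/d_1,\qquad c=\lceil\alpha\rceil-1 .$$
For integers $1\le a\le d_1$ and $1\le b\le d_2$, let $\bar a=d_1-a$ and $\bar b=d_2-b$. The series has length $T\ge2$, we set $n=T-1$, and the index $t$ runs over $2,\dots,T$.

## 2 The Likelihood and Exact Fits

The RRMAR model is
$$X_t=A_1X_{t-1}A_2'+E_t,\qquad \mathrm{rank}\,A_1\le k_1,\quad \mathrm{rank}\,A_2\le k_2, \tag{1}$$
where $X_t$ is $d_1\times d_2$, $1\le k_1\le d_1$ and $1\le k_2\le d_2$. Writing $E_t=X_t-A_1X_{t-1}A_2'$, the RR.CC estimator maximizes
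$$\ell=-n\left(d_2\log|\Sigma_1|+d_1\log|\Sigma_2|\right)-\sum_t\mathrm{tr}\left(\Sigma_1^{-1}E_t\Sigma_2^{-1}E_t'\right) \tag{2}$$
over the coefficients and the positive definite matrices $\Sigma_1,\Sigma_2$. We assume only that $(X_1,\dots,X_T)$ has an everywhere positive density. The model need not be correct.

An *exact fit of size $(a,b)$* is a solution of
$$P'X_tQ=C'X_{t-1}D\quad\text{for all }t. \tag{3}$$
Here $P,C$ are $d_1\times a$ and $Q,D$ are $d_2\times b$. The matrices $P,Q$ have full column rank, $\mathrm{rank}\,C\le k_1$ and $\mathrm{rank}\,D\le k_2$. Equivalently, for some coefficients and some bases, all residuals vanish on a common $a\times b$ block. We call the size *large* if $a/d_1+b/d_2>1$, that is, if $ab>\bar a\bar b$.

**Theorem 1.** *With probability one, $\ell$ is unbounded above if and only if the series has an exact fit of large size.*

**Remark 1.** For fixed coefficients this is the known matrix normal criterion (Drton et al., 2021, Theorems 3.1 and 3.3). The new content is that diverging coefficients need not be considered.

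## 3 The Threshold

For a size $(a,b)$ put
$$r=\min(a,k_1),\quad s=\min(b,k_2),\quad i=a-r,\quad j=b-s .$$
An exact fit forces the responses $X_t$ to have common zero blocks of sizes $i\times b$ and $a\times j$. Comparing equations with unknowns, for these two blocks and for the whole fit, gives
$$nib\le i(d_1-i)+b\bar b, \tag{4}$$
$$naj\le a\bar a+j(d_2-j), \tag{5}$$
$$nab\le a\bar a+b\bar b+r(d_1+i)+s(d_2+j)-1. \tag{6}$$
The first two are the usual counts for subrepresentations of a general quiver representation (Schofield, 1992). Let $\nu(a,b)$ be the largest integer $n$ satisfying (4)–(6), and define
$$N_1=\nu(1,d_2-c),\qquad N_2=\nu(d_1,1),\qquad N_3=\nu(d_1-1,\lfloor\alpha\rfloor+1).$$

**Theorem 2.** *The likelihood (2) is bounded above with probability one if and only if*
$$T\ \ge\ T^*:=2+\max(N_1,N_2,N_3).$$
*The threshold is unchanged if the coefficients must have ranks exactly $k_1,k_2$ and the product of their spectral radii must be less than one.*

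With $j_1=\max(d_2-c-k_2,0)$, $i_1=d_1-k_1$ and the convention $x/0=\infty$,
$$\begin{aligned}
N_1&=\min\left\{c+k_2+\left\lfloor\frac{d_1-1}{j_1}\right\rfloor,\ c+d_2+\left\lfloor\frac{2d_1-2-j_1(j_1+c)}{d_2-c}\right\rfloor\right\},\\
N_2&=\min\left\{k_1+\left\lfloor\frac{d_2-1}{i_1}\right\rfloor,\ d_1+\left\lfloor\frac{2d_2-2-i_1^2}{d_1}\right\rfloor\right\}.
\end{aligned} \tag{7}$$

**Corollary 3.** *Let $k=\max(k_1,k_2)$.*

*(i) If $d_1=d_2=d$, then*
$$T^*=2+\min\left\{k+\left\lfloor\frac{d-1}{d-k}\right\rfloor,\ d+1\right\}.$$
*In particular, $T^*=k+3$ whenever $k\le d/2$.*

*(ii) If the ranks are fixed, $d_1\to\infty$ and $d_2/d_1$ tends to a non-integer $\alpha_0$, then eventually $T^*=k+\lfloor\alpha_0\rfloor+2$.*

**Remark 2.** The value $k+3$ has a simple source. Take $d_1=d_2=d$, $k=k_2\le d/2$ and $n\le k+1$. The first rows of the $n$ lagged matrices are almost surely linearly independent. If the $n$ vectors $p'X_t$ span at most $k$ dimensions for some $p\ne0$, a matrix of rank at most $k$ therefore maps those rows onto them. This is an exact fit of size $(1,d)$.

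For $T\le k+1$ every $p$ works. For $T=k+2$, such a $p$ exists whenever a nontrivial real combination of $X_2,\dots,X_T$ is singular. Adams et al. (1965) proved that a space of real $d\times d$ matrices whose nonzero members are invertible has dimension at most the Radon–Hurwitz number of $d$, which is 1 for odd $d$. If $k$ is at least this number, the probability of an unbounded likelihood thus drops from one to zero between $T=k+2$ and $T=k+3$.

## 4 Attainment of the Maximum

Exact fits with $a/d_1+b/d_2=1$ do not make the likelihood unbounded, but they allow the covariance estimate to degenerate. To exclude them, put
$$N^\circ=\max_{1\le a\le d_1}\nu\big(a,\max\{1,\lceil\alpha\bar a\rceil\}\big).$$

**Theorem 4.** *Let $T\ge N^\circ+2$. With probability one, the matrix $\Sigma_2\otimes\Sigma_1$, its inverse and the fitted values are bounded on every set $\{\ell\ge\ell_0\}$. The supremum of $\ell$ is attained with probability one if, in addition, one of the following holds:*

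*(i) $n\le\max(d_2/k_1,\,d_1/k_2)$; (ii) $n\ge d_1+d_2-1$; (iii) $k_1=k_2=1$.*

*If $d_1$ and $d_2$ are coprime, then $N^\circ+2=T^*$. If $d_1=d_2>4k$, then $N^\circ+2\le k+4$.*

For square matrices with $d>k(k+3)$, the estimator therefore exists almost surely from a series of length $k+4$. The distinction between the two thresholds cannot be dropped in general.

**Theorem 5.** *Let $d_1=d_2=2$, $k_1=k_2=1$ and $T=4$. The likelihood is bounded with probability one, but with positive probability it has no maximizer.*

## 5 Examples

Table 1 evaluates Theorem 2. Its first five rows are simulation and data settings of Xiao et al. (2026), transposed so that $d_1\le d_2$. Their sample sizes are well above the threshold. Each of $N_1,N_2,N_3$ is the strict maximum in some row.

| $(d_1,d_2)$ | $(k_1,k_2)$ | $N_1$ | $N_2$ | $N_3$ | $T^*$ |
|---|---|---|---|---|---|
| (4, 6) | (2, 3) | 5 | 4 | 5 | 7 |
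| (4, 6) | (3, 5) | 8 | 6 | 5 | 10 |
| (10, 15) | (2, 3) | 4 | 3 | 3 | 6 |
| (10, 15) | (3, 5) | 7 | 5 | 4 | 9 |
| (8, 10) | (4, 1) | 2 | 6 | 2 | 8 |
| (4, 6) | (2, 2) | 4 | 4 | 5 | 7 |
| (3, 30) | (2, 11) | 20 | 22 | 24 | 26 |
| (100, 100) | (5, 5) | 6 | 6 | 4 | 8 |

Table 1: The shortest length $T^*$ at which the likelihood is almost surely bounded.

## 6 Conclusion

We have determined when the RRMAR likelihood is almost surely bounded. For large matrices of comparable dimensions and low ranks, the required length is governed by the larger rank. Rank constraints thus make likelihood inference possible on much shorter series.

Attainment is only partly settled. For ranks other than $(1,1)$, Theorem 4 does not exclude diverging coefficients when $n$ lies between the ranges (i) and (ii). Uniqueness of the maximizer and models with several lags also remain open.

## References

Adams, J. F., Lax, P. D., and Phillips, R. S. (1965). On matrices whose real linear combinations are non-singular. *Proceedings of the American Mathematical Society*, 16:318–322.

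Améndola, C., Kohn, K., Reichenbach, P., and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM Journal on Applied Algebra and Geometry*, 5:304–337.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chen, R., Xiao, H., and Yang, D. (2021). Autoregressive models for matrix-valued time series. *Journal of Econometrics*, 222:539–560.

de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30:1084–1127.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM Journal on Applied Algebra and Geometry*, 5:338–365.

Ding, S. and Cook, R. D. (2018). Matrix variate regressions and envelope models. *Journal of the Royal Statistical Society, Series B*, 80:387–408.

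Drton, M., Kuriki, S., and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Annals of Statistics*, 49:2721–2754.

Eisenbud, D. (1988). Linear sections of determinantal varieties. *American Journal of Mathematics*, 110:541–575.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16.

Hoff, P. D. (2015). Multilinear tensor regression for longitudinal relational data. *Annals of Applied Statistics*, 9:1169–1193.

Laumon, G. (1988). Un analogue global du cône nilpotent. *Duke Mathematical Journal*, 57:647–671.

Schofield, A. (1992). General representations of quivers. *Proceedings of the London Mathematical Society*, 65:46–64.

Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *Journal of Multivariate Analysis*, 149:92–113.

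Thaddeus, M. (1999). Complete collineations revisited. *Mathematische Annalen*, 315:469–495.

Xiao, H., Han, Y., Chen, R., and Ampadu-Kissi, A. (2026). Reduced-rank autoregressive models for matrix time series. arXiv preprint.

## Appendix I: Proofs

We first handle diverging coefficients and prove Theorem 1. We then decide which sizes of exact fit occur. Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $X=(X_1,\dots,X_T)$.

**Lemma 6.** *Let $\Psi(\theta,X)$ be a polynomial map over $\mathbb K$. For almost every $X$, at every zero $(\theta,X)$ of $\Psi$, the image of $\partial_X\Psi$ is contained in the image of $\partial_\theta\Psi$.*

*Proof.* The zero set is a finite union of smooth real manifolds (Bochnak et al., 1998, Section 2.9). By Sard's theorem, almost every $X$ is a regular value of the projection of each of them. Every $\dot X$ then lifts to a tangent vector $(\dot\theta,\dot X)$, on which the derivative of $\Psi$ vanishes. ∎

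**Lemma 7.** *For almost every series over $\mathbb K$ the following holds. Suppose that along some sequence of $(Y_t,Z_t,P,Q,C,D)$,*
$$Y_t\to X_t,\qquad Z_t\to X_{t-1},\qquad P'Y_tQ-C'Z_tD\to0,$$
*where $P,Q$ have orthonormal columns and $C,D$ obey the rank constraints. Then the series has an exact fit of the same size.*

The separation of scales in Step 1 is modeled on complete collineations (Thaddeus, 1999). Step 4 is analogous to the fact that a general vector bundle has no nonzero nilpotent Higgs field (Laumon, 1988).

*Proof. Step 1: the limit.* Multiplying $(P,C)$ and $(Q,D)$ on the right by unitary matrices, we make the columns of $C$ and of $D$ orthogonal, with norms $\gamma_u$ and $\delta_v$. Pass to a subsequence on which the zero columns are fixed and all ratios among the remaining sequences $1/\gamma_u,\delta_v$ converge in $[0,\infty]$.

Group these sequences by order of magnitude into levels $1,\dots,L$, with representatives $\sigma_l$ satisfying $\sigma_l/\sigma_{l+1}\to0$. Give the zero columns of $C$ level $L+1$, and those of $D$ level $0$. Split the columns accordingly into blocks $P_l$, $C_l/\sigma_l$, $Q_m$ and $\sigma_mD_m$, with $C_{L+1}=0$ and $D_0=0$. Blocks may be empty.

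Along a further subsequence all $P_l,C_l,Q_m,D_m$ converge. In the limit, denoted $\theta$, the matrices $P$, $Q$, $(C_1,\dots,C_L)$ and $(D_1,\dots,D_L)$ have full column rank. Define
$$\Psi^\epsilon_{t,lm}(\theta,X)=\epsilon^{(m-l)_+}P_l'X_tQ_m-\epsilon^{(l-m)_+}C_l'X_{t-1}D_m,\qquad 0^0=1 .$$
Taking limits block by block gives $\Psi^0(\theta,X)=0$.

For $\epsilon\ne0$, a zero of $\Psi^\epsilon$ near $\theta$ is an exact fit, with coefficient blocks $\epsilon^lC_l$ and $\epsilon^{-m}D_m$. By the implicit function theorem, it suffices to show that $\partial_\theta\Psi^0$ is onto. We apply Lemma 6 only to finitely many systems, so one null set serves for all.

*Step 2: an annihilator.* Let $w=(w_{t,lm})$ annihilate the image of $\partial_\theta\Psi^0$, and put
$$R_t=\sum_{l\ge m}P_lw_{t,lm}Q_m',\qquad G_t=\sum_{l\le m}C_lw_{t,lm}D_m' .$$
Then $\langle w,\Psi^0\rangle=\sum_t\{\langle R_t,X_t\rangle-\langle G_t,X_{t-1}\rangle\}$. By Lemma 6, $w$ also annihilates the image of $\partial_X\Psi^0$. Hence
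$$G_2=0,\qquad G_{t+1}=R_t\quad(2\le t<T). \tag{8}$$
The variations $\dot P=H_1P$ and $\dot Q=H_2Q$ give
$$\sum_t\langle H_1R_t+R_tH_2',X_t\rangle=0\quad\text{for all }H_1,H_2. \tag{9}$$

*Step 3: a common zero pattern.* Let $\mathcal P_l,\mathcal D_l$ be spanned by the columns of $P,D$ of level at least $l$. Let $\mathcal C_l,\mathcal Q_l$ be spanned by the columns of $C,Q$ of level at most $l$. The equation $\Psi^0=0$ says
$$\mathcal P_{l+1}'X_t\mathcal Q_l=0,\qquad \mathcal C_l'X_{t-1}\mathcal D_{l+1}=0,\qquad P_l'X_tQ_l=C_l'X_{t-1}D_l .$$
For subspaces $U,V$ and $1\le l\le L$ define
$$\begin{aligned}\phi_l(U)&=\mathcal P_{l+1}+\{P_l\xi:\ C_l\xi\in U+\mathcal C_{l-1}\},\\ \psi_l(V)&=\mathcal Q_{l-1}+\{Q_l\eta:\ D_l\eta\in V+\mathcal D_{l+1}\}.\end{aligned}$$
If $u\in C_l\xi+\mathcal C_{l-1}$ and $v\in D_l\eta+\mathcal D_{l+1}$, then $u'X_{t-1}v=\xi'P_l'X_tQ_l\eta$. Therefore
$$U'X_{t-1}V=0\ \Longrightarrow\ \phi_l(U)'X_t\psi_l(V)=0. \tag{10}$$

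Let $\mathcal U$ be the smallest family of subspaces that contains all $\mathcal P_l$ and is closed under all $\phi_l$. Each $\phi_l$ is monotone and takes values between $\mathcal P_{l+1}$ and $\mathcal P_l$. By induction on the number of operations, $\mathcal U$ is totally ordered by inclusion. Define the chain $\mathcal V$ from $\mathcal Q_l,\psi_l$ in the same way, and set
$$\mathcal N_t=\sum\{U\otimes V:\ U\in\mathcal U,\ V\in\mathcal V,\ U'X_tV=0\}.$$

We claim that $G_t\in\mathcal N_{t-1}$ implies $R_t\in\mathcal N_t$. Any two chains of subspaces have a common adapted basis. Choose one for $\mathcal U$ and $(\mathcal C_l)$, and one for $\mathcal V$ and $(\mathcal D_l)$. Both $\mathcal N_{t-1}$ and $\sum_l\mathcal C_l\otimes\mathcal D_l$ are then coordinate subspaces, and $G_t$ lies in both. So $G_t$ is a sum of terms $uv'$ with
$$u\in U\cap\mathcal C_l,\qquad v\in V\cap\mathcal D_l,\qquad U'X_{t-1}V=0 .$$
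Among the diagonal blocks of $w_t$, such a term contributes only to $w_{t,ll}$. Its contribution is $\xi\eta'$, with $P_l\xi\in\phi_l(U)$ and $Q_l\eta\in\psi_l(V)$. By (10), $P_lw_{t,ll}Q_l'\in\mathcal N_t$. The terms of $R_t$ with $l>m$ lie in $\mathcal P_{m+1}\otimes\mathcal Q_m\subset\mathcal N_t$. This proves the claim, and (8) gives $R_t\in\mathcal N_t$ for all $t$.

*Step 4: the annihilator vanishes.* Let the columns of $B_1,B_2$ be bases adapted to $\mathcal U,\mathcal V$. Then $R_t=B_1\tilde w_tB_2'$, where $\tilde w_t$ is supported on positions at which $B_1'X_tB_2$ vanishes. Regard the vanishing of these entries as a polynomial system in $(B_1,B_2,X)$. By (9), $\tilde w$ annihilates its derivative in $(B_1,B_2)$. By Lemma 6, $\tilde w$ annihilates its derivative in $X$, which means that all $R_t=0$. Then all $G_t=0$ by (8), and full column rank gives $w=0$. ∎

*Proof of Theorem 1.* Let $\Sigma_1^{-1}$ and $\Sigma_2^{-1}$ have decreasing eigenvalues $\lambda_u,\mu_v$ and orthonormal eigenvectors $p_u,q_v$. Then
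$$\ell=n\sum_{u,v}\log(\lambda_u\mu_v)-F,\qquad F=\sum_{u,v}\lambda_u\mu_v\sum_t(p_u'E_tq_v)^2 .$$

Given an exact fit of large size, choose coefficients with $A_1'P=C$ and $A_2'Q=D$. Let the leading eigenvectors span $\mathrm{col}(P)$ and $\mathrm{col}(Q)$. Take $\lambda_u=z$ for $u\le a$, $\mu_v=1/z$ for $v>b$, and all other eigenvalues equal to one. As $z\to\infty$,
$$\ell=n(ab-\bar a\bar b)\log z-O(1)\to\infty .$$

Conversely, suppose there is no exact fit of large size. By Lemma 7, there is almost surely a $\Delta>0$ such that $\sum_t\|P'E_tQ\|_F^2\ge\Delta$ for all coefficients and all orthonormal $P,Q$ of large size. Thus $F\ge\lambda_a\mu_b\Delta$ for every large $(a,b)$.

Let $\xi$ be uniform on $(0,1)$, and put $a=\lceil d_1\xi\rceil$ and $b=\lceil d_2(1-\xi)\rceil$. Each index is uniformly distributed, and the pair is almost surely large. Hence
$$\ell=nd_1d_2\,\mathbb E\log(\lambda_a\mu_b)-F\le nd_1d_2\log(F/\Delta)-F, \tag{11}$$
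which is bounded above. ∎

**Lemma 8.** *If $n>\nu(a,b)$, there is almost surely no exact fit of size $(a,b)$.*

*Proof.* For fixed $(P,Q,C,D)$, the $nab$ linear equations (3) are independent, because the $t$-th group determines $P'X_tQ$ from $X_{t-1}$. Their solution space is unchanged by changes of basis in $(P,C)$ and $(Q,D)$, and by $(C,D)\mapsto(zC,D/z)$. It therefore depends on at most as many parameters as the right side of (6). If (6) fails, the union of these spaces is a null set.

Restricting (3) to an $i$-dimensional subspace of $\ker C$ gives a common $i\times b$ zero block of the $X_t$. This imposes $nib$ independent equations with $i(d_1-i)+b\bar b$ parameters, which gives (4). The argument for (5) is symmetric. ∎

The next lemma treats responses and regressors as unrelated. It does not require $d_1\le d_2$.

**Lemma 9.** *Let $b\le k_2$ and let (4) hold. Suppose either that $b=1$ and (6) holds, or that some integer $h$ satisfies*
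$$\begin{gathered}0\le h\le d_1-r,\qquad n\ge d_1-i+h+b-1,\\ nab\le a(d_1-i)+rh+b(d_2+\bar b)-1.\end{gathered} \tag{12}$$
*Then the complex tuples $(Y_t,Z_t)$ for which $P'Y_tQ=C'Z_tD$ has a solution of size $(a,b)$, with the rank conditions of (3), are dense.*

*Proof.* Let $P,Q,D$ consist of leading coordinate vectors. Let $C$ consist of the first $r$ coordinate vectors and $i$ columns that are kept zero. The equations hold when the leading $r\times b$ blocks of $Y_t$ and $Z_t$ equal a common matrix $M_t$, and the next $i\times b$ block of $Y_t$ vanishes.

It suffices to find such data at which the derivative in $(P,Q,C,D)$ is onto. The solvable tuples then contain an open set. They form a constructible set by Chevalley's theorem, so they are dense.

Define the following submatrices:

- $U_t$ is the first $b$ columns of $Y_t$, with the $i$ zero rows deleted.
- $\tilde U_t$ is $U_t$ with rows $r+1,\dots,r+h$ of the first $b$ columns of $Z_t$ appended.
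- $V_t^1$ and $V_t^0$ are rows $1,\dots,r$ and $r+1,\dots,a$ of the last $\bar b$ columns of $Y_t$.
- $W_t$ is the first $r$ rows of $Z_t$.

Thus $M_t$ is the top block of $U_t$ and the left block of $W_t$. The image of the derivative contains the image of the map $\mathcal L=(\mathcal L^1,\mathcal L^0)$ given by
$$\mathcal L^1_t=\Phi^1\tilde U_t+V_t^1\Gamma+W_t\Xi,\qquad \mathcal L^0_t=\Phi^0U_t+V_t^0\Gamma,$$
with argument $\tau=(\Phi^1,\Phi^0,\Gamma,\Xi)$.

Suppose $b=1$. If $n<d_1-i$, the terms in $U_t$ alone are onto for generic data. Otherwise $h=\min(d_1-r,\,n-d_1+i)$ satisfies (12), by (6) or (4) respectively. We may therefore assume (12). Its last inequality says that $\tau$ has at least $nab+1$ coordinates.

Choose the data generically. By the second inequality in (12) and a dimension count,
$$x'\tilde U_tf=0\ \text{ for all }t\quad\Longrightarrow\quad x=0\ \text{ or }\ f=0. \tag{13}$$
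This is 1-genericity in the sense of Eisenbud (1988). We also use a standard fact (Flanders, 1962). If $\mathcal L$ has maximal rank in a linear family of maps, every member of the family sends $\ker\mathcal L$ into $\mathrm{im}\,\mathcal L$, since otherwise a small perturbation would raise the rank.

First, $\mathcal L^0$ is onto. Suppose $w^0\ne0$ annihilates its image, and let $(\Phi^0,\Gamma)\in\ker\mathcal L^0$. Varying $V_t^0$ in the fact above gives $w_t^0\Gamma'=0$. So $\Gamma f=0$ for some $f\ne0$. Then $\Phi^0U_tf=0$, and (13) gives $\Phi^0=0$. The generic matrix $V^0$ obtained by stacking the $V^0_t$ is not onto, since $\mathcal L^0$ is not. It is therefore injective, and $\Gamma=0$. Hence $\mathcal L^0$ is injective and not onto, contradicting (4).

Now suppose $w=(w^1,w^0)\ne0$ annihilates the image of $\mathcal L$. Then $w^1\ne0$. Let $\mathcal B\subset\mathbb C^b$ be spanned by the transposed rows of the $w^1_t$, and take $\tau\in\ker\mathcal L$. Varying $V^1_t$ shows that $\Gamma\mathcal B=0$, so $\Phi^0=0$ as before.

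Let $\Phi_*$ and $\Xi_*$ be the blocks of $\Phi^1$ and $\Xi$ that multiply $M_t$. Varying the other columns of $W_t$ shows that the remaining rows of $\Xi$ vanish on $\mathcal B$. Varying $M_t$ gives $\Phi_*'w_t^1+w_t^1\Xi_*'=0$, so $\Xi_*$ preserves $\mathcal B$ and has an eigenvector $f\in\mathcal B$.

The kernel contains the element $\tau_0$ with $\Xi_*=I$, $\Phi_*=-I$ and all other entries zero. Subtracting a multiple of $\tau_0$ from $\tau$, we arrange that $\Xi f=0$. Then $\Phi^1\tilde U_tf=0$, so $\Phi^1=0$.

The columns of $(\Gamma,\Xi)$ now lie in the kernel of
$$\ker V^0\oplus\mathbb C^{d_2}\to\mathbb C^{nr},\qquad (x,y)\mapsto(V_t^1x+W_ty)_t .$$
This generic map is not onto, because $w^1\ne0$, so it is injective. Thus $\ker\mathcal L=\mathbb C\tau_0$. Then $\mathcal L$ has rank at least $nab$, contradicting $w\ne0$. ∎

For a given $a$, the smallest $b$ making $(a,b)$ large is $b_a=\lfloor\alpha\bar a\rfloor+1$. The following comparison is proved in Appendix II.

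**Lemma 10.** *Let $2\le a\le d_1-1$, $b=b_a$ and $\max(N_1,N_2)<n\le\nu(a,b)$. Then $b\le k_2$, $a=d_1-1$, and some $h$ satisfies (12).*

*Proof of Theorem 2.* Put $N=\max(N_1,N_2,N_3)$. By Lemma 10, $N=\max_a\nu(a,b_a)$. Any exact fit of large size contains one of size $(a,b_a)$. For $n>N$, Lemma 8 and Theorem 1 therefore give almost sure boundedness.

For the converse it suffices to treat $n=N$, since an exact fit survives truncation of the series. Lemma 9 applies to the size $(d_1,1)$ if $N=N_2$, and to $(1,d_2-c)$ after transposition if $N=N_1$. Otherwise it applies to $(d_1-1,\lfloor\alpha\rfloor+1)$, by Lemma 10. In each case, for every complex series, the tuple $(X_t,X_{t-1})$ is a limit of solvable tuples. By Lemma 7, almost every complex series has an exact fit of that size.

The series with such a fit are exactly those generated by
$$X_t=A_1X_{t-1}A_2'+B_1S_tB_2' .$$
Here $X_1$ is arbitrary, $A_1,A_2$ are products with inner dimensions $k_1,k_2$, the matrices $B_1,B_2$ are invertible, and each $S_t$ has a zero leading $a\times b$ block. This is a polynomial parametrization with real coefficients. By Sard's theorem its Jacobian has full row rank at some complex point, hence at a generic real point. The real series with an exact fit thus contain an open set, which has positive probability.

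It remains to impose the additional constraints. In the cases used above, after transposition where needed, $b\le k_2$ and $2b\le d_2$. The only possible exception is $d_1=d_2=3$ with $k_2\ge2$, and there $N_3\le3<N_1$. At a generic real parameter, $(Q,D)=(Q,A_2'Q)$ therefore has full column rank. We can replace $A_2$ by a matrix of rank $b$ with $A_2'Q=D$ and $A_2'D=0$, whose spectral radius is zero. Matrices of exact ranks $k_1,k_2$ are dense among those of smaller or equal ranks, and $\ell$ and the spectral radius are continuous. The supremum therefore remains infinite. ∎

*Proof of Corollary 3.* (i) By (7), $N_1$ and $N_2$ are the same nondecreasing function of $k_2$ and $k_1$. Evaluate it at $k$. If its first entry exceeds $d$, then $(d-k)^2+2\le d$, and its second entry equals $d+1$. If the first entry is at most $d$, it is the minimum, because (6) then follows from (5) for the size $(1,d)$.

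It remains to check that $N_3\le\max(N_1,N_2)$. For $d\ge4$, transposition turns the size $(d-1,2)$ into $(2,d-1)$, and Lemma 10 applies. For $d=3$, Lemma 10 covers $k_2=1$, and otherwise $N_3\le3<N_1$. For $d=2$, $N_3=N_1$.

(ii) Eventually the first entries in (7) are the minima, and they equal $k_2+\lfloor\alpha_0\rfloor$ and $k_1+\lfloor\alpha_0\rfloor$. By (4), $N_3\le\alpha_0+(k_1+1)/2+o(1)$, so eventually $N_3\le N_2$. ∎

*Proof of Theorem 4.* By Lemmas 7 and 8, the bound $F\ge\lambda_a\mu_b\Delta$ now holds whenever $a/d_1+b/d_2\ge1$. On $\{\ell\ge\ell_0\}$, (11) bounds $F$, so these products are bounded above. The equality in (11) then bounds $\lambda_a\mu_b$ away from zero at every value of the random pair $(a,b)$.

As $\xi$ increases, this pair moves from $(1,d_2)$ to $(d_1,1)$. If it jumps from $(a,b+1)$ to $(a+1,b)$, then $a/d_1+b/d_2=1$, so $\lambda_a\mu_b$ is also bounded above and below. Inserting these points gives a path that changes one index at a time and visits every row and column. Hence all $\lambda_u\mu_v$ are bounded above and below, and the bound on $F$ bounds the fitted values.

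The maximum is therefore attained whenever the set of possible fitted values is closed.

(i) Suppose $nk_1\le d_2$; the other case is symmetric. For a fixed $d_1\times k_1$ matrix $C$ of full rank, the stack of the $C'X_{t-1}$ almost surely has full row rank. The fitted values are then all tuples $(L_1F_tL_2')$, where $L_1,L_2$ have $k_1,k_2$ orthonormal columns and the $F_t$ are arbitrary. This set is closed.

(ii) Almost surely no nonzero $p,q$ satisfy $p'X_{t-1}q=0$ for all $t$. By compactness, the norm of the fitted values is at least a constant times $\|A_1\|_F\|A_2\|_F$. This gives closedness.

(iii) If no such $p,q$ exist, argue as in (ii). Otherwise, Lemma 6 shows that $(p,q)\mapsto(p'X_{t-1}q)_t$ is a submersion at that zero. Its image is a cone containing a neighborhood of the origin, so it equals $\mathbb R^n$. Now argue as in (i).

For coprime dimensions, $\max\{1,\lceil\alpha\bar a\rceil\}=b_a$, so $N^\circ=T^*-2$. Finally let $d_1=d_2=d>4k$ and $a+b=d$. By symmetry assume $b\ge d/2$. Then (5) gives $\nu(a,b)\le b/(b-k)+1+k/a<k+3$. Also $N_2\le k+1$, so $N^\circ\le k+2$. ∎

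*Proof of Theorem 5.* Boundedness follows from Corollary 3. Write $\Sigma_1^{-1}\propto PP'$ and $\Sigma_2^{-1}\propto QQ'$, where $P=(p_1,p_2)$ and $Q=(q_1,q_2)$ have determinant $\pm1$. After rotating $P$ and $Q$, the whitened fitted values occupy only the $(1,1)$ entry. Profiling out the scale, we must minimize
$$F=\|y_{11}-f\|^2+\|y_{12}\|^2+\|y_{21}\|^2+\|y_{22}\|^2,$$
where $y_{uv}=(p_u'X_tq_v)_{t=2}^4$ and $f=(g'X_{t-1}e)_{t=2}^4$, with $g,e\in\mathbb R^2$ arbitrary.

Almost surely $\|(p'X_tq)_t\|\ge\varepsilon\|p\|\|q\|$ for some $\varepsilon>0$. The sum $\|y_{12}\|^2+\|y_{21}\|^2$ is unchanged when $p_1,q_1$ are multiplied by $z$ and $p_2,q_2$ are divided by $z$. Under the normalization $\|p_2\|=1$ its sublevel sets are compact, so it has a minimum $F_0$.

Since $y_{22}\ne0$, always $F>F_0$. If $f=y_{11}$ is solvable at a minimizer, letting $z\to\infty$ gives $F\to F_0$, so the infimum is not attained.

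The minimizers depend only on $X_2,X_3,X_4$. Orthogonally mixing these three matrices preserves the minimizers and rotates $y_{11}\ne0$. So almost surely some minimizer has the last two coordinates of $y_{11}$ not both zero. The last two equations of $f=y_{11}$ then determine $e\ne0$ continuously as $g$ moves along a suitable short arc of the unit circle. The matrices $ge'$ at the two ends are linearly independent. For an open set of $X_1$, the first equation therefore changes sign along the arc and has a solution. Fubini's theorem completes the proof. ∎

## Appendix II: Comparison of Sizes

*Proof of Lemma 10.* By (7), $N_1$ and $N_2$ are nondecreasing in the ranks, so we may assume $k_1=r$ and $k_2=s$. We have $a,b\ge2$, and $b>\alpha\bar a$ gives
$$\bar a\le b-1,\qquad \bar a\bar b\le ab-1,\qquad \bar b\le a(c+1)-1. \tag{14}$$
Since $r(d_1+i)\le ad_1$ and $s(d_2+j)\le bd_2$, (6) and (14) give
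$$n<\frac{d_1+\bar a}{b}+\frac{d_2+\bar b}{a}\le\frac{d_1+1}2+\frac{d_2-1}2+c+1 .$$
Thus $n\le d_2+c$.

The conditions defining $N_1$, with $j_1=j+\bar b-c$, are
$$j_1(n-c-s)\le d_1-1,\qquad j_1(n-c-s)+s(n-d_2-c)\le2d_1-2 .$$
Here the second follows from the first, so $n>N_1$ means
$$(j+\bar b-c)(n-c-s)\ge d_1. \tag{15}$$
The conditions defining $N_2$ are $(\bar a+i)(n-r)\le d_2-1$ and $(\bar a+i)(n-r)+r(n-d_1)\le2d_2-2$. So $n>N_2$ implies
$$(\bar a+i)(n-r)\ge d_2\quad\text{or}\quad r(n-d_1)\ge d_2. \tag{16}$$
Either alternative gives $n>r+\alpha$. Together with (15), this yields
$$n\ge\max(r,s)+\kappa,\qquad \kappa=\max(2,c+1). \tag{17}$$

**Step 1: $j=0$.** Suppose $j\ge1$. Put $g=n-c-s\ge1$ and $\delta=a(c+1)-1-\bar b\ge0$. Then (5) reads
$$\bar a\ge j\left\{g+\frac{(s-1)(a-1)}a+\frac\delta a\right\}. \tag{18}$$
In particular $\bar a\ge b/2$, so $\alpha<2$ and $c\le1$.

If $j\ge2$, then (18) and $\bar a\le j+s-1$ force $g=1$, $\delta=0$ and $\bar a=b-1$. By (17), $c=1$, so $\bar b=2a-1$. Now $\bar a\bar b<ab$ says $(a-1)(b-2)<1$, which is false since $b\ge3$.

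If $j=1$ and $c=0$, then $\bar a=s$ and $\bar b=a-1$. Inequality (15) gives $g\ge1+s/a$, while (18) gives $g\le1+(s-1)/a$. These are incompatible.

If $j=1$ and $c=1$, put $u=b-\bar a\ge1$ and $v=\bar b-a\in[0,a-1]$. Then (15), (5) and (14) give
$$g\bar b\ge d_1,\qquad a(g+u)\le d_1+u+v-1,\qquad v\bar a\le au-1 .$$
Eliminating $g$,
$$(a+v)\{(a-1)u+1-v\}\le vd_1\le va+au-1 .$$
For $u\ge2$ the expression in braces is at least $\max(a,u)$, a contradiction. For $u=1$ we get $a^2\le v^2+va+a-1$. If $\bar a\ge2$, then $v\le(a-1)/2$, so the right side is at most $3(a^2-1)/4$, again a contradiction.

Hence $\bar a=1$ and $b=2$. Then $a(g+1)\le a+1+v$ forces $g=1$ and $v=a-1$. So $n=3$, $d_2=2a+1$, and $r=1$ by (17). This violates (16).

**Step 2: $\bar a=1$.** Now $s=b$. Suppose $\bar a\ge2$, so that $b\ge3$, and put $m=\max(b,r)$.

If $i\ge r$, then (4) and (14) give
$$n\le\frac{\bar b}i+\frac{\bar a+r}b<b+1+\frac{r-1}b\le m+2,$$
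contrary to (17). So $r>a/2$. Inequality (6) gives
$$n<\frac{2\bar b+b}a+\Omega,\qquad \Omega=\frac1b\left\{2r+\bar a-\frac{r(r-\bar a)}a\right\}\le\min\left\{\frac{a+2\bar a}b,\ \frac{3(m+\bar a)}{2b}\right\}. \tag{19}$$
For the last bound, use $r/a>1/2$ when $r\ge\bar a$, and $\Omega\le3\bar a/b$ otherwise.

Suppose $\bar b<b$. Since $c\ge(\bar b+1)/a-1$, (15) gives
$$n\ge b-1+\frac{\bar b+1}a+\frac{ad_1}{(a-1)b} .$$
Combined with (19), this yields
$$b-1+\frac{d_1}{(a-1)b}<\frac{2(b-1)}a+\frac{\bar a}b .$$
This fails for $a=2$ because $d_1>\bar a$. It fails for $a\ge3$ because $\bar a/b\le(b-1)/3$.

Hence $\bar b\ge b$, and $a>\bar a$ by (14). From (17) and (19),
$$\kappa\le n-m<\frac{2\bar b+b}a-b+\omega,\qquad \omega=\min\left\{\frac{a+2\bar a}b,\ \frac32+\frac{3\bar a}{2b}\right\}. \tag{20}$$
We show that this forces $b\le4$ and $n-m=\kappa=2$.

*Case $\bar a\ge3$.* With $z=b/\bar a>1$, the right side of (20) is less than
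$$\frac32+\frac3{2z}-z\left(\bar a-2-\frac{\bar a}{\bar a+1}\right).$$
This is below 2 unless $(\bar a,b)=(3,4)$, in which case it is below 3.

*Case $\bar a=2$.* The right side of (20) is at most $\Theta=(b-1)/a+\omega$, and $\Theta\le\max(3,b/2)$. For $a>b$ this follows from the second entry of $\omega$. For $3\le a\le b$, the first entry and convexity in $a$ give
$$\Theta\le\max\left\{\frac{b-1}3+\frac7b,\ 2+\frac3b\right\},$$
which suffices. Note that $\kappa\ge\alpha\ge(b-1)/2$. If $2\kappa=b-1$, then $2\bar b\le ab-a-2$ by (14), and (20) gives $\kappa<\Theta-1\le\kappa$. So $\kappa\ge b/2$, and (20) gives the assertion.

It remains to exclude $b\le4$ with $n=m+2$.

If $r\ge b$, then $n=r+2\le d_1$, so (16) gives $b+\bar b\le2(\bar a+i)$. Thus $i\ge1$ and $\bar b\le2i+b-2$. Now (4) gives $r\le b-1+(r-1)/b$, which is false for $r\ge b$.

If $r<b$, then $n=b+2$ and $a\le2r-1\le2b-3\le5$. There are three cases:

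- For $a=5$ we have $(r,i,b)=(3,2,4)$, and (4) and (14) give $n<6$.
- For $a\le4$ and $c=0$, (15) forces $(a,b)=(4,3)$, contrary to $a\le2b-3$.
- For $a\le4$ and $c=1$, (15) gives $a+\bar a\le\bar b-1\le2a-2$. Hence $(a,\bar a,\bar b,r,b)=(4,2,7,3,4)$ and $n=6$, which violates (16).

**Step 3: the choice of $h$.** Now $\bar a=1$. Put $h=\min(i+1,\,n-b-r)$. The upper bound on $h$ and the lower bound on $n$ in (12) hold by definition. If $h=i+1$, the last inequality in (12) is (6). So assume $h\le i$, that is, $n\le a+b$.

The second alternative in (16) would give $n>d_1+\alpha\ge a+b$. Hence the first holds, and it forces $i\ge1$. Together with (4),
$$i\left(n-\frac{r+1}b\right)\le\bar b\le(i+1)(n-r)-b. \tag{21}$$
It follows that $h\ge i\{r-(r+1)/b\}\ge0$. We must verify
$$nab\le a(r+1)+rh+b^2+2b\bar b-1. \tag{22}$$

If $i\ge r$, then (21) gives $2b\bar b\ge a(nb-r-1)$, which implies (22).

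If $i<r$, then $h\le i$ forces $(r-1)(b-1)\le2$. By (21), the only possibilities are
$$(r,b,i,n,\bar b)=(2,2,1,5,4),\ (2,3,1,6,5),\ (3,2,1,6,4),\ (3,2,2,7,10).$$
The first satisfies (22) with equality. The second and third violate (6), and the fourth violates (14). ∎
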